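# Is the Mel-Spectrogram Enough for Stable Classifiers? A Fourth-Power Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mel-spectrograms serve as input to neural networks partly because they are stable under small deformations of the signal. We study the converse question: can every stable classifier be computed from a mel-spectrogram? We consider analytic signals in a fixed frequency band, with time measured in units of the inverse lowest frequency. The classifiers may have any architecture, but must be Lipschitz stable under additive noise, time-warps and all-pass filters, with a tolerance $T$ for delays and a tolerance $W\le1$ for relative changes of frequency.

The answer is governed by $TW^4$. If this number is large, every such classifier is, up to a small uniform error, a Hölder continuous function of one fixed mel-spectrogram with logarithmically spaced bands. The reason is that two signals with the same mel-spectrogram can then be nearly transformed into each other by warps and all-pass filters of total size about one frame and one band. If instead $W$ and $TW^4\log^4(1/W)$ are small, every continuous front end that halves the dimension of long excerpts confuses two signals which some stable classifier separates. The constants depend on the accuracy and the band, and are not computed.

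## 1 Introduction

Neural networks for audio usually receive a mel-spectrogram rather than the waveform. Attempts to replace this designed representation by a trained one have had mixed success [5, 15, 19]. Dörfler, Grill, Bammer and Flexer [6] examined the choice between training and design mathematically. They showed when the frequency-averaging in a mel-spectrogram can be imitated by filtering and time-averaging, so that a trainable front end can do what the designed one does. This leaves the other half of their question open. Can a network acting on the waveform find useful information that the mel-spectrogram has discarded?

The usual argument for the mel-spectrogram is its stability under time shifts and time-warps, pointed out by Andén and Mallat [1]. Stability has also been proved for scattering transforms and other convolutional architectures [3, 9, 18]. Such results show that a given representation ignores small deformations. They do not show that it retains everything a stable classifier might need.

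The two descriptions of the mel-spectrogram in [1, 6] suggest a way to formulate this converse. As a frequency average, the mel-spectrogram is insensitive to warps. As a time average of filter energies, it is insensitive to all-pass filters with small group delay. We determine, up to a logarithmic factor, when these two invariances leave nothing but the mel-spectrogram. For analytic signals in a fixed band, the results are as follows.

- Let a mel-spectrogram have frames of length $T$ and bands of logarithmic width $W\le1$, with $TW^4$ large. Then any two signals with the same coefficients are related, up to a small error, by a deformation of size about $(T,W)$. This is uniform in the duration of the signals (Theorem 4.3).
- For tolerances in this regime, every stable classifier is close to a function of one mel-spectrogram, whose resolution is a fixed fraction of the tolerances (Corollary 4.4).
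- If $W$ and $TW^4\log^4(1/W)$ are small, no continuous front end that halves the dimension of long excerpts can serve all stable classifiers (Theorem 4.6). In particular, the exponent $4$ is optimal.

One might expect the uncertainty principle, $TW\approx1$, to mark the transition. The actual threshold lies much higher. Across it, the number of features needed per sample drops from order $1$ to at most order $W^3$.

It is known in optics [11] and in quantum control [2] that alternating phase modulations in two conjugate variables can steer one wave to another. Our problem is to find the total slope of the phases that this requires. The construction borrows sign-coded recoupling [8, 17] and Campbell's random product formula [4]. The lower bound counts reachable states, as is done for other systems in [13, 16]. It uses Maurey's sampling argument [12], randomized multilevel approximation [14] and Gromov's waist theorem [7, 10]. We know of no earlier converse to the stability of the mel-spectrogram, and of no earlier occurrence of the threshold.

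Section 2 fixes notation, and Section 3 defines deformations and stable classifiers. Section 4 contains the results, which are discussed in Section 5. The two main proofs are in the appendices.

## 2 Time-frequency concepts

We write $\hat f(\omega)=(2\pi)^{-1/2}\int f(t)e^{-i\omega t}dt$ and $D=-i\,d/dt$, so that $v(D)$ is the filter with frequency response $v$. A function of time is identified with its multiplication operator. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the operator norm, and $(u\otimes v)f=\langle f,v\rangle u$.

Fix $\kappa\ge2$. All constants $C,c>0$ may depend on $\kappa$. The signal space is
$$\mathcal H=\{f\in L^2(\mathbb R):\operatorname{supp}\hat f\subset[1,\kappa]\}.$$
Its Shannon basis is given by $\hat e_k=(\kappa-1)^{-1/2}e^{-2\pi ik\omega/(\kappa-1)}1_{[1,\kappa]}$. Excerpts with $n$ complex samples form the space $\mathcal H_n=\operatorname{span}(e_1,\dots,e_n)$, of real dimension $2n$. Its unit sphere is denoted by $\mathbb S_n$. Since $|e_k(t)|\le C/|t-2\pi k/(\kappa-1)|$, the Cauchy–Schwarz inequality gives
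$$\int_{|t|>Rn}|f|^2\le C/R\qquad(f\in\mathbb S_n,\ R\ge4\pi).\tag{1}$$

We need two standard commutator estimates.

**Lemma 2.1.** *Let $u$ be bounded, with values in $\mathbb C$ or $\ell^2$, and let $v$ be Lipschitz.*

*(a) If $\operatorname{supp}\hat u\subset[-\beta,\beta]$, then $\|[u,v(D)]\|\le C\beta\|u\|_\infty\|v'\|_\infty$.*

*(b) The norms of $[u,v(D)]$ and $[u(D),v]$ are at most $C(\|u\|_\infty\|u''\|_\infty)^{1/2}\|v'\|_\infty$.*

*Proof.* For (a), cut the frequency axis into intervals of length $\beta$. The commutator is then block tridiagonal. In each block we may subtract a constant from $v$, which leaves a function bounded by $2\beta\|v'\|_\infty$.

For (b), put $\beta=(\|u''\|_\infty/\|u\|_\infty)^{1/2}$. A Littlewood–Paley decomposition gives $u=\sum_{j\ge0}u_j$ with $\operatorname{supp}\hat u_j\subset[-2^j\beta,2^j\beta]$ and $\|u_j\|_\infty\le C4^{-j}\|u\|_\infty$. Sum the bounds from (a). The Fourier transform exchanges the two commutators, up to a reflection. ∎

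## 3 The structure of stable classifiers

### 3.1 Deformations

**Definition 3.1.** A *warp* is an operator $U_\gamma f=\sqrt{\gamma'}\,f\circ\gamma$, where $\gamma$ is a smooth increasing diffeomorphism of $\mathbb R$. Its *size* is the pair
$$(\|\gamma-\mathrm{id}\|_\infty,\ \|\log\gamma'\|_\infty).$$
An *all-pass filter* is an operator $e^{ib(D)}$ with $b$ real and Lipschitz. Its size is $(\|b'\|_\infty,0)$. We denote by $\mathcal D(T,W)$ the set of finite products of warps and all-pass filters whose sizes add up to at most $(T,W)$, componentwise.

Thus $T$ bounds the accumulated displacement and group delay, and $W$ bounds the accumulated logarithmic change of speed. The number of factors is not restricted. All these operators are unitary, and $\mathcal D(T,W)$ is closed under inversion.

Warps are generated by the operators
$$G_a=\tfrac12(aD+Da)=aD-\tfrac i2a'=Da+\tfrac i2a'.$$
If $a$ is real and smooth with $a,a'$ bounded, then $e^{iG_a}$ is the warp by the time-one flow of $a$. Its size is at most $(\|a\|_\infty,\|a'\|_\infty)$.

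Conversely, a warp $U_\gamma$ of size $(T',W')$ with $W'\le1$ is the time-one propagator of an equation
$$\partial_su=iG_{a_s}u,\qquad\|a_s\|_\infty\le T',\quad\|a_s'\|_\infty\le2W'.\tag{2}$$
Indeed, put $\sigma=\gamma^{-1}-\mathrm{id}$ and $\gamma_s=(\mathrm{id}+s\sigma)^{-1}$. Then $u_s=U_{\gamma_s}f$ solves (2) with $a_s=-\sigma\circ\gamma_s$, and $|a_s'|\le e^{W'}-1$.

### 3.2 Stability

**Definition 3.2.** A real function $F$ on the unit sphere of $L^2(\mathbb R)$ is *$(T,W)$-stable* if
$$|F(f_1)-F(f_2)|\le\|f_1-f_2\|,\qquad|F(Uf)-F(f)|\le\frac{T'}T+\frac{W'}W$$
for all unit vectors $f,f_1,f_2$ and every warp or all-pass filter $U$ of size $(T',W')$.

We think of $F$ as a class score. The definition adds all-pass filters to the Lipschitz conditions for noise, shifts and warps considered in [1]. Applying the second inequality factor by factor extends it to all $U\in\mathcal D(T',W')$.

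### 3.3 Questions

(i) For which tolerances is every stable classifier close to a function of a mel-spectrogram?

(ii) When this fails, can some other low-dimensional front end, fixed independently of the task, take its place?

## 4 The mel-spectrogram and stable classifiers

**Definition 4.1.** Let $T>0$ and $0<W\le1$. Let $g$ be a real Lipschitz window supported in an interval of length $T$, and put $g_x=g(\cdot-x)$ for $x$ in a lattice $\alpha\mathbb Z$. Assume that
$$\sum_xg_x^2=1,\qquad\sum_x(g_x')^2\le100/T^2.$$
Let $\Lambda_\nu\ge0$ be finitely many measurable filters, each supported in an interval of the form $[\omega,e^W\omega]\subset(0,10\kappa]$. Assume that $\sum_\nu\Lambda_\nu\le1$, with equality on $[e^{-W},e^W\kappa]$. Then
$$\operatorname{MS}(f)(x,\nu)=\int\Lambda_\nu(\omega)\,|\widehat{g_xf}(\omega)|^2\,d\omega$$
is called a *mel-spectrogram of resolution $(T,W)$*.

The standard example is a normalized Hann window with hop $T/4$, together with triangular filters on the nodes $e^{\nu W/2}$. We compare mel-spectrograms in the $\ell^1$ norm over $(x,\nu)$. For two families of Hilbert space vectors, each of total energy at most one, we will use
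$$\sum_i\big|\|y_i\|^2-\|z_i\|^2\big|\le2\Big(\sum_i\|y_i-z_i\|^2\Big)^{1/2}.\tag{3}$$

**Remark 4.2.** Plain warps lead to the scale $\log\omega$. The customary mel scale is $\log(\omega+\omega_0)$, up to an affine change, with $\omega_0=2\pi\cdot700$ Hz. Modulating by $\omega_0$ and rescaling time reduces that case to ours. The warps then become $f\mapsto e^{i\omega_0(\gamma(t)-t)}\sqrt{\gamma'}\,f\circ\gamma$, so each is accompanied by a proportional local frequency shift. With this reading, all results below hold for the customary scale.

Our main result is the following.

**Theorem 4.3.** *For every $\varepsilon\in(0,1)$ there is a constant $C(\varepsilon,\kappa)$ with the following property. Let $\operatorname{MS}$ have resolution $(T,W)$, where*
$$TW^4\ge C(\varepsilon,\kappa).$$
*Then for all unit vectors $f_1,f_2\in\mathcal H$ there is $U\in\mathcal D((1+\varepsilon)T,(1+\varepsilon)W)$ such that*
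$$\|Uf_1-f_2\|\le\varepsilon+2\,\|\operatorname{MS}(f_1)-\operatorname{MS}(f_2)\|_1^{1/2}.$$

The proof is in Appendix A. Its main step rearranges a signal independently in many small time-frequency cells, although a warp acts on all frequencies and a filter acts at all times.

Split the band into about $m$ channels. A warp of unit amplitude oscillating at frequency $1/m$ exchanges energy between neighbouring channels, and has slope $1/m$. Serving the channels one after another would therefore require a total slope of order $1$. Superposing their warps with random signs requires only $m^{-1/2}$. An all-pass filter carrying the same signs lets each pair of channels pick out its own warp. The cross-talk averages out after about $m$ repetitions, each with a group delay of order $m$. The total size is of order $(m^2,m^{-1/2})$, which explains the product $TW^4$.

**Corollary 4.4.** *Let $\varepsilon\in(0,1)$, $W\le1$ and $TW^4\ge\varepsilon^{-5}C(\varepsilon,\kappa)$. Let $\operatorname{MS}$ have resolution $(\varepsilon T,\varepsilon W)$. For every $(T,W)$-stable $F$ there is a function $\Psi:\ell^1\to\mathbb R$ with $|\Psi(y)-\Psi(z)|\le2\|y-z\|_1^{1/2}$ and*
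$$|F(f)-\Psi(\operatorname{MS}(f))|\le5\varepsilon\qquad\text{for all unit }f\in\mathcal H.$$

*Proof.* Theorem 4.3 and stability give
$$|F(f_1)-F(f_2)|\le5\varepsilon+2\|\operatorname{MS}(f_1)-\operatorname{MS}(f_2)\|_1^{1/2}.$$
Take $\Psi(y)=\inf_f\big(F(f)+2\|\operatorname{MS}(f)-y\|_1^{1/2}\big)$, the infimum running over unit vectors in $\mathcal H$. ∎

For smooth filters, the opposite inequality holds without any threshold. This is a version of the stability observed in [1].

**Proposition 4.5.** *Let $\operatorname{MS}$ have resolution $(T,W)$. Assume also that $\sum_x(g_x'')^2\le C_0T^{-4}$ and $\sum_\nu|\Lambda_\nu''|\le C_0W^{-2}$. Then, for unit $f_1,f_2\in L^2$ and $U\in\mathcal D(T',W')$,*
$$\|\operatorname{MS}(f_1)-\operatorname{MS}(f_2)\|_1\le2\|Uf_1-f_2\|+C(C_0,\kappa)\,(T'/T+W'/W).$$

*Proof.* By (3), it suffices to treat $f_2=Uf_1$ for a single factor $U$. We may assume $W'\le1$, as the left side is at most $2$. By duality we must bound the change of $\langle Qf,f\rangle$ for finite sums $Q=\sum_xg_x\Psi_x(D)g_x$ with $\Psi_x=\sum_\nu\pm\Lambda_\nu$.

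Put $\mathbf g=(g_x)_x$. Lemma 2.1(b) gives $\|[\mathbf g,b(D)]\|\le C\|b'\|_\infty/T$, and $[\mathbf g,G_a]=ia\mathbf g'$ has norm at most $10\|a\|_\infty/T$. The same lemma gives
$$\|[\Psi_x(D),G_a]\|\le\|[D\Psi_x(D),a]\|+\|a'\|_\infty\le C\|a'\|_\infty/W.$$
Hence $\|[Q,b(D)]\|\le C\|b'\|_\infty/T$ and $\|[Q,G_a]\|\le C(\|a\|_\infty/T+\|a'\|_\infty/W)$. Integrate along $e^{isb(D)}f$ or along (2). ∎

### 4.1 Below the threshold

Below the threshold, question (ii) has a negative answer.

**Theorem 4.6.** *There is $c=c(\kappa)>0$ with the following property. Suppose that*
$$0<W\le c,\qquad TW^4\log^4(1/W)\le c,$$
*and let $n$ be sufficiently large in terms of $W$ and $\kappa$. Then for every continuous $\Phi:\mathbb S_n\to\mathbb R^n$ there are $f_1,f_2\in\mathbb S_n$ such that*
$$\Phi(f_1)=\Phi(f_2),\qquad\|Uf_1-f_2\|\ge\tfrac12\quad\text{for all }U\in\mathcal D(T,W).$$
*Moreover, some $(T,W)$-stable function satisfies $F(f_1)=0$ and $F(f_2)\ge\frac12$.*

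The proof is in Appendix B. It shows that every deformation, however many factors it has, is approximately an average of operators from one fixed list. The logarithm of the length of this list is at most of order $n(TW^4\log^4(1/W))^{1/3}$.

The two theorems can be expressed through a single quantity. Let $k_n(T,W)$ be the least $k$ for which there is a continuous $\Phi:\mathbb S_n\to\mathbb R^k$ such that every $(T,W)$-stable function is, on $\mathbb S_n$, uniformly within $1/5$ of a function of $\Phi$.

**Corollary 4.7.** *For all sufficiently large $n$, depending on $T$, $W$ and $\kappa$, the following hold.*

*(a) If $W\le1$ and $TW^4\ge C$, then $k_n(T,W)\le Cn/(TW)$, and mel-spectrogram coefficients achieve this bound.*

*(b) If $W\le c$ and $TW^4\log^4(1/W)\le c$, then $k_n(T,W)>n$.*

*Proof.* For (a), apply Corollary 4.4 to the standard example with $\varepsilon=1/50$. Let $\Phi$ keep the frames that meet $[-Rn,Rn]$. These contain at most $CRn/(TW)$ coefficients. By (1), a fixed $R$ makes the sum of all other coefficients at most $1/400$. Setting them to zero changes $\Psi$ by at most $1/10$. Part (b) follows from Theorem 4.6, since $1/2>2/5$. ∎

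**Remark 4.8.** The hypothesis of Theorem 4.3 cannot be replaced by $TW^p\ge C$ for any $p<4$. Otherwise, take $T=W^{-p'}$ with $\max(p,1)<p'<4$ and $W$ small. The proof of (a) would give $k_n<n$, contradicting (b).

## 5 Discussion and perspectives

Both questions of Section 3.3 are settled for small $W$, apart from a logarithmic gap. Above the threshold, one designed representation suffices for all stable classifiers. A front end that separates signals with equal mel-spectrograms by a sufficient margin must then give up some of the required stability. Below the threshold, a continuous front end that halves the data cannot suffice for all stable tasks, so it has to be chosen with knowledge of the task or the data.

These are worst-case statements about what can be represented. They do not address optimization or sample complexity. They are also asymptotic. In the normalization of Remark 4.2, the experiments of [6] have $T\approx210$ and $W\approx0.06$, so $TW^4\approx0.003$. Theorem 4.3 does not apply to these values, and we do not claim that it explains those experiments.

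Two problems remain. One is to close the logarithmic gap. The other is to find the threshold when the size of a warp also involves its second derivative, as in [9]. Our construction uses warps that oscillate on a time scale of order $\sqrt T$, and such a condition would penalize them.

## Appendix A: Proof of Theorem 4.3

Put $\eta=(\varepsilon/15)^4$. In this appendix, constants may depend on $\eta$ and $\kappa$.

### A.1 Atoms

Choose $h$ with $\hat h\in C_c^\infty((-\frac12,\frac12))$ real and
$$\sum_{n\in\mathbb Z}\hat h(\omega+n(1-\eta))^2=(1-\eta)^{-1}.$$
The translates of $h$ by multiples of $\theta=2\pi/(1-\eta)$ are orthonormal. Only the term $n=0$ is present for $|\omega|\le\frac12-\eta$, so their closed span contains every function with spectrum in that interval.

For an integer $m\ge8$ and an offset $\xi\in[0,1)$, put
$$\omega_j=\frac{j+\xi}m,\qquad t_k=k\theta m,\qquad h_{jk}(t)=m^{-1/2}e^{i\omega_j(t-t_k)}h\Big(\frac{t-t_k}m\Big).$$
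These atoms are orthonormal. We call the support of $\hat h_{j0}$ *channel $j$*, and the channels $2p,2p+1$ *pair $p$*. Let
$$P=\{p\in\mathbb Z:\omega_{2p}\in[\tfrac12,2\kappa]\},\qquad|P|\le\kappa m.$$
Let $\mathcal V$ be the closed span of the atoms in these pairs. All estimates below are uniform in $\xi$.

Distinct channels are separated by gaps of length at least $c/m$, across which phases can be interpolated modulo $2\pi$. Hence, for any integers $n_j$, the map $h_{jk}\mapsto h_{j,k+n_j}$ is realized on $\mathcal V$ by an all-pass filter with
$$\|b'\|_\infty\le\max\big(\theta m\max_j|n_j|,\ Cm\big).\tag{4}$$

### A.2 Simultaneous rotations

For complex numbers $z_{pk}$, with $p\in P$ and $k\in\mathbb Z$, put
$$H_z=\sum_{p,k}\big(z_{pk}\,h_{2p+1,k}\otimes h_{2p,k}+\bar z_{pk}\,h_{2p,k}\otimes h_{2p+1,k}\big).$$
The operator $e^{iH_z}$ acts separately on each plane spanned by $h_{2p,k}$ and $h_{2p+1,k}$.

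**Lemma A.1.** *Suppose that $|z_{pk}|\le2$ and that, for each $k$, at most $M$ of the $z_{pk}$ are nonzero, where $M\ge1$. Let $1/m\le\delta\le1$. For every unit $v\in\mathcal V$ there is*
$$U\in\mathcal D\big(CmM\delta^{-2},\ Cm^{-1}\sqrt{M/\delta}\,\big)\quad\text{with}\quad\|Uv-e^{iH_z}v\|^2\le C\delta.$$

*Proof. Step 1: a rank-one operator as a sum of filtered multiplications.* Choose $s\in C_c^\infty((-\frac12,\frac12))$ with $0\le s\le\frac12$ and $s=\frac12$ on $\operatorname{supp}\hat h$. The operator $(e^{it}h)\otimes h$ has frequency kernel $\hat h(\omega-1)\hat h(\omega')$. In the variables $(\omega-\omega',\omega')$, this kernel is smooth and compactly supported in $(0,2)\times(-\frac12,\frac12)$.

Expand it in the second variable in the system $(\varphi_n)_{n\ge0}=(1,\cos2\pi\omega',\sin2\pi\omega',\dots)$. Multiplication by $4s(\omega-1)s(\omega')$ leaves the kernel unchanged, so
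$$(e^{it}h)\otimes h=\sum_ns(D-1)\,\rho_n\,(s\varphi_n)(D).$$
Here $\hat\rho_n\in C_c^\infty((0,2))$, and every Schwartz seminorm of $\rho_n$ decays faster than any power of $n$. Since $\bar\rho_n$ has negative spectrum, $s(D-1)\bar\rho_n(s\varphi_n)(D)=0$.

Put
$$S_p^+=s(m(D-\omega_{2p+1})),\qquad S_{pn}^-=(s\varphi_n)(m(D-\omega_{2p})),\qquad\rho_{nk}(t)=\rho_n\Big(\frac{t-t_k}m\Big).$$
Dilating, modulating and translating, we obtain for every $\zeta\in\mathbb C$
$$\sum_nS_p^+\,2\operatorname{Re}(\zeta\rho_{nk})\,S_{pn}^-=\zeta\,h_{2p+1,k}\otimes h_{2p,k}.\tag{5}$$

*Step 2: a random generator.* Choose $n$ with probability $q_n$ proportional to $(1+n)^{-3}$. Independently, choose uniform random signs $\sigma_p,\tau_p$ for $p\in P$. Let $B=4+\sqrt{M/\delta}$. Let $\zeta_k$ be the sum $\sum_p\sigma_pz_{pk}/\omega_{2p}$ with its real and imaginary parts clipped to $[-B,B]$.

We claim that $\tilde z_{pk}=\omega_{2p}\mathbb E(\sigma_p\zeta_k)$ satisfies
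$$|\tilde z_{pk}-z_{pk}|\le C\delta.\tag{6}$$
Write the real part of the unclipped sum as $\sigma_py+Y$. Then $|y|\le4$, the variable $Y$ is independent of $\sigma_p$, and $\mathbb EY^2\le16M$. Given $Y$, the mean of $\sigma_p\operatorname{Re}\zeta_k$ lies between $0$ and $y$. It equals $y$ unless $|Y|>B-4$, an event of probability at most $16\delta$. The imaginary part is treated in the same way, and (6) follows.

Define
$$a=q_n^{-1}\sum_k2\operatorname{Re}(\zeta_k\rho_{nk}),\qquad A=e^{ib(D)},\qquad b(D)=\sum_p\tau_p\big(\arcsin S_{pn}^-+\sigma_p\arcsin S_p^+\big).$$
Then
$$\|a^{(r)}\|_\infty\le CBm^{-r}\quad(r=0,1,2),\qquad\mathbb E\|b'\|_\infty\le Cm\,\mathbb E(1+n)\le Cm.\tag{7}$$
The multipliers occurring in $b$ have disjoint supports. Therefore
$$A=A_0+i\sum_p\tau_p(S_{pn}^-+\sigma_pS_p^+),$$
where $A_0=\cos b(D)$ does not depend on the signs.

Let $H=A^*G_aA$, and consider its action on $\mathcal V$. Averaging over $\tau$ gives
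$$A_0G_aA_0+\sum_p(S_{pn}^-+\sigma_pS_p^+)\,G_a\,(S_{pn}^-+\sigma_pS_p^+).$$
The function $a$ is odd in $\sigma$. Averaging over $\sigma$ therefore leaves
$$\sum_p\big(S_p^+G_{a_{pn}}S_{pn}^-+S_{pn}^-G_{a_{pn}}S_p^+\big),\qquad a_{pn}=\frac1{q_n\omega_{2p}}\sum_k2\operatorname{Re}(\tilde z_{pk}\rho_{nk}).$$
Since $\|a_{pn}\|_\infty\le C$ and $\|a_{pn}'\|_\infty\le C/m$, we have
$$\|G_{a_{pn}}S_{pn}^--\omega_{2p}a_{pn}S_{pn}^-\|\le C/m.$$
Terms with different $p$ act on disjoint frequency intervals, so these errors do not accumulate. Averaging over $n$ and using (5) and (6), we find
$$\|\mathbb EHu-H_zu\|\le C\delta\|u\|\qquad(u\in\mathcal V).\tag{8}$$

*Step 3: a random product.* Following [4], take $K=\lceil M/\delta^2\rceil$ independent copies of $H$ and put $U=e^{iH_K/K}\cdots e^{iH_1/K}$. Each factor has the form $A^*e^{iG_a/K}A$. By (7), the first component of the total size has expectation at most $C(Km+B)$. The second component is always at most $CB/m$.

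For unit $u\in\mathcal V$, the function $Au$ has spectrum in $[0,3\kappa]$. Hence $\|H^2u\|=\|G_a^2Au\|\le CB^2$. Taylor's formula and (8) give
$$\|\mathbb Ee^{iH/K}u-e^{iH_z/K}u\|\le C\delta/K+CB^2/K^2\le C\delta/K.$$
The operator $\mathbb Ee^{iH/K}$ is a contraction, and $e^{iH_z/K}$ preserves $\mathcal V$. Telescoping therefore yields $\|\mathbb EUv-e^{iH_z}v\|\le C\delta$. Since $Uv$ and $e^{iH_z}v$ are unit vectors,
$$\mathbb E\|Uv-e^{iH_z}v\|^2=2\operatorname{Re}\langle e^{iH_z}v-\mathbb EUv,\ e^{iH_z}v\rangle\le C\delta.$$
By Markov's inequality, some realization satisfies both the size bound and the error bound. ∎

### A.3 Rearranging inside cells

From now on, $m$ and $L$ are powers of two. Put $d=Lm$ and $\Theta=\theta md=L\theta m^2$. The *cell* $(p,l)$ is the span of the atoms of pair $p$ with $ld\le k<(l+1)d$. It corresponds to the time interval $[l\Theta,(l+1)\Theta)$. We write $E_v(p,l)$ for the energy of the projection of $v$ onto this cell.

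**Lemma A.2.** *There is $C_1\ge\kappa$ such that the following holds whenever $C_1\le L\le m$. If $v_1,v_2\in\mathcal V$ have norm at most one and $E_{v_1}=E_{v_2}$, then some $U\in\mathcal D(5\Theta,C_1m^{-1/2})$ satisfies $\|Uv_1-v_2\|\le\eta$.*

*Proof.* We bring each vector to a normal form that depends only on its cell energies. First we use exact rotations $e^{iH_z}$. A suitable $z_{pk}$ with $|z_{pk}|\le\pi/2$ moves all the energy of the two atoms $h_{2p,k},h_{2p+1,k}$ into either one of them.

Using (4), delay pair $p$ by $o_p=p\bmod d$ steps, and shift its cells along with it. Write $d=2^r$. For $s=0,\dots,r-1$, suppose that the coefficients of pair $p$ are supported on $k\equiv o_p\pmod{2^s}$. At each such $k$, rotate the energy into channel $2p$ if $k\equiv o_p\pmod{2^{s+1}}$, and into channel $2p+1$ otherwise. Then advance all odd channels by $2^s$ steps. The coefficients are now supported on $k\equiv o_p\pmod{2^{s+1}}$, and no energy has left its shifted cell.

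After these stages, each cell is occupied only at its first time index. Stage $r$ rotates its energy into the odd channel. Stage $r+1$ moves it to the even channel, with $\arg z_{pk}$ chosen to make the coefficient nonnegative. This is the normal form.

Because of the offsets $o_p$, the rotation at stage $s$ involves at most $M_s=\kappa m2^{-s}+1$ pairs at any one time index. For the last two stages this follows from $|P|\le d$. Approximate each rotation, on the exact vector reached so far, by Lemma A.1 with $\delta_s=c\eta^2(1+s)^{-4}$. Since $r\le2\log_2m$, the condition $\delta_s\ge1/m$ holds for large $m$. For small $c$, the errors add up to at most $\eta/2$. The two components of the sizes add up to at most
$$Cm\sum_{s\le r+1}M_s(1+s)^8\le Cm^2,\qquad\frac Cm\sum_{s\le r+1}\sqrt{M_s}\,(1+s)^2\le Cm^{-1/2}.$$
The channel delays contribute a further $2\Theta+Cm(r+1)$ to the first component. None of these constants depends on $L$.

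Compose the deformation for $v_1$ with the inverse of the deformation for $v_2$. The size is at most $(4\Theta+Cm^2,Cm^{-1/2})$, and $Cm^2\le\Theta$ once $L$ is large. ∎

### A.4 Moving energy in frequency

**Lemma A.3.** *For every $Q\ge1$ there is $C_2=C_2(Q,\eta,\kappa)\ge C_1$ such that the following holds whenever $C_2\le L\le m$. Let $\pi(p,p',l)\ge0$, for $p,p'\in P$ and $l\in\mathbb Z$, have total mass at most one. Suppose that at most $Q$ entries are nonzero for each $(p,l)$, and that all nonzero entries satisfy $|\log(\omega_{2p'}/\omega_{2p})|\le w\le2$. If $v_1,v_2\in\mathcal V$ satisfy*
$$E_{v_1}(p,l)=\sum_{p'}\pi(p,p',l),\qquad E_{v_2}(p',l)=\sum_p\pi(p,p',l),$$
*then some $U\in\mathcal D(11\Theta,\ w+2C_1m^{-1/2})$ satisfies $\|Uv_1-v_2\|\le3\eta$.*

*Proof.* Fix a unit vector $\chi\in C_c^\infty((-1,1))$. Fix also an even $\psi\in C_c^\infty((-J,J))$ with $\psi=1$ on $[-e^2,e^2]$, $-e^{-2}\le\psi\le1$ and $\int\psi=0$. Here $J\ge e^2+1$ is an absolute constant. Let $R$ be large, to be fixed below in terms of $\eta$.

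To each triple with $\pi(p,p',l)>0$ assign a slot $[x-JRm,x+JRm]\subset[l\Theta,(l+1)\Theta)$. There are at most $Q\kappa m$ triples for each $l$, so the slots can be taken disjoint if $L\ge JRQ\kappa$. On such a slot put $\lambda=\omega_{2p'}/\omega_{2p}$ and define
$$\gamma(x)=x,\qquad\gamma'(t)=1+(\lambda-1)\,\psi\Big(\frac{t-x}{Rm}\Big).$$
Outside the slots let $\gamma$ be the identity. On each slot $\gamma'$ lies between $\lambda$ and $1/\lambda$, so $U_\gamma$ is a warp of size at most $(\Theta,w)$. It maps the packet
$$(Rm)^{-1/2}\chi\Big(\frac{t-x}{Rm}\Big)e^{i\omega_{2p}(t-x)}$$
to the packet of the same form with width $Rm/\lambda$ and frequency $\omega_{2p'}$.

For large $R$, the first packet is within $\eta/4$ of the cell $(p,l)$, and the second is within $\eta/4$ of the cell $(p',l)$. To see this, rescale time by $m$. As $R\to\infty$, the spectrum of a packet concentrates at the centre of its channel, so the packet approaches the span of that channel. The atoms outside the cell are centred at distance at least $R$ from its support, and their total contribution tends to zero because $h$ is a Schwartz function. Both limits are uniform in the remaining parameters.

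Let $y_1$ be the sum of the first packets with coefficients $\pm\sqrt{\pi(p,p',l)}$, using independent random signs, and let $y_2=U_\gamma y_1$. Packets in different slots are orthogonal. Hence the partial sum of $y_i$ belonging to a cell has energy exactly equal to the value of $E_{v_i}$ on that cell.

Project each partial sum onto its cell. By independence of the signs, this changes $y_i$ by at most $\eta/4$ in root mean square. Then rescale each projection to the original energy, choosing any direction in the cell if the projection is zero. In each cell the second change is no larger than the first, and the cells are orthogonal, so it too is at most $\eta/4$ in root mean square.

We obtain $u_i\in\mathcal V$ with $E_{u_i}=E_{v_i}$ and $\mathbb E\|y_i-u_i\|\le\eta/2$. For some choice of signs, therefore, $\|U_\gamma u_1-u_2\|\le\eta$. Connect $v_1$ to $u_1$ and $u_2$ to $v_2$ by Lemma A.2. ∎

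### A.5 End of the proof

*Parameters.* Put $q_0=\lceil4/\eta\rceil+1$ and $Q=(8\kappa/\eta+2)(2q_0+1)$. Fix a power of two $L\ge C_2(Q,\eta,\kappa)$. Let $m$ be the largest power of two with $\Theta=L\theta m^2\le\eta T$. Then $\Theta>\eta T/4$, and hence
$$mW^2\ge c\,(TW^4)^{1/2}.$$
By the hypothesis, we may assume that $mW^2$ exceeds any prescribed constant. As $W\le1$, we may assume in particular that
$$m\ge L,\qquad C_1m^{-1/2}\le\eta W,\qquad N:=\lfloor\eta Wm\rfloor\ge2q_0+1,$$
and that $m/T\le1/m$ is as small as needed.

For uniformly random $\xi$, a given frequency lies outside all the intervals $|\omega-\omega_j|\le(\frac12-\eta)/m$ with probability $2\eta$. We can thus fix $\xi$ so that the projections $v_i$ of $f_i$ onto $\mathcal V$ satisfy
$$\|f_i-v_i\|\le2\sqrt\eta\qquad(i=1,2).\tag{9}$$
Only channels meeting $[1,\kappa]$ occur in $v_i$. They lie in $[e^{-W},e^W\kappa]$.

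*From mel coefficients to cell energies.* Let $v=\sum c_{jk}h_{jk}$ be one of the $v_i$. Put
$$y_{xj}=\sum_kc_{jk}\,g_x(t_k)\,h_{jk},\qquad y_x=\sum_jy_{xj},\qquad\mu(x,\nu)=\int\Lambda_\nu|\hat y_x|^2.$$
Let $P_k(t)=\sum_jc_{jk}e^{i\omega_j(t-t_k)}$ and $h_*(t)=|t\,h(t)|$. The map $t\mapsto(g_x(t))_x\in\ell^2$ has Lipschitz constant at most $10/T$, so
$$\Big(\sum_x|g_xv-y_x|^2(t)\Big)^{1/2}\le\frac{10\sqrt m}T\sum_kh_*\Big(\frac{t-t_k}m\Big)|P_k(t)|.$$
The function $|P_k|^2$ has period $2\pi m$ and mean $\sum_j|c_{jk}|^2$. Squaring, applying Cauchy–Schwarz in $k$ and integrating gives $\sum_x\|g_xv-y_x\|^2\le C(m/T)^2$. Also $\sum_x\|y_x\|^2=\|v\|^2\le1$. By (3) and (9), the arrays $\mu_i$ belonging to $v_i$ satisfy
$$\|\mu_i-\operatorname{MS}(f_i)\|_1\le2(2\sqrt\eta+Cm/T)\le6\sqrt\eta.\tag{10}$$

With the convention $0/0=0$, consider the weights
$$|c_{jk}|^2\,g_x(t_k)^2\,\frac{\int\Lambda_\nu|\hat y_{xj}|^2}{\|y_{xj}\|^2}.$$
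Their sum over $(x,\nu)$ is $|c_{jk}|^2$. Since the channels are disjoint, their sum over $(j,k)$ is $\mu(x,\nu)$. Let $\varrho_i(p,l;x,\nu)$ be their sum over the atoms of the cell $(p,l)$, for $v=v_i$. Define
$$\pi(p,l;p',l')=\sum_{x,\nu}\frac{\min(\mu_1,\mu_2)}{\mu_1\mu_2}(x,\nu)\;\varrho_1(p,l;x,\nu)\,\varrho_2(p',l';x,\nu).$$

The two marginals of $\pi$ are bounded by $E_{v_1}$ and $E_{v_2}$. The missing masses $\Delta_1,\Delta_2$ add up to $\|\mu_1-\mu_2\|_1$. Scale down the cell components of $v_i$ to obtain vectors $u_i\in\mathcal V$ whose cell energies are exactly these marginals. Then $\|u_i-v_i\|^2\le\Delta_i$, so
$$\|u_1-v_1\|+\|u_2-v_2\|\le(2\|\mu_1-\mu_2\|_1)^{1/2}.\tag{11}$$
If $\pi(p,l;p',l')>0$, the two cells meet a common frame and a common mel filter. Consequently
$$|l'-l|\,\Theta\le T+\Theta,\qquad|\log(\omega_{2p'}/\omega_{2p})|\le W+6/m\le(1+\eta)W.\tag{12}$$
In particular, $|l'-l|\le q_0$ and $|p'-p|\le2\kappa Wm$.

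*Transport.* One filter must deliver all the required delays. We therefore encode each delay in the index of a pair. For each nonzero entry of $\pi$, put
$$p^*=N\lfloor p'/N\rfloor+q_0+(l'-l).$$
The residue of $p^*$ modulo $N$ determines $l'-l$. Also $|p^*-p'|<N$, so $p^*\in P$ and $|\log(\omega_{2p^*}/\omega_{2p'})|\le4\eta W$. We send the mass of this entry along the route
$$(p,l)\longrightarrow(p^*,l)\longrightarrow(p^*,l')\longrightarrow(p',l').$$

For a given $p$ there are at most $Q$ possible values of $p^*$. Lemma A.3, with $w=(1+5\eta)W$, therefore takes $u_1$ to within $3\eta$ of a vector in $\mathcal V$ with the cell energies prescribed by the first arrow.

The second arrow is realized exactly by the filter (4) that delays pair $p^*$ by $(l'-l)d$ steps. By (12), its size is at most $(T+\Theta,0)$.

For a given $p'$ there are at most $2q_0+1$ values of $p^*$. For the third arrow we apply Lemma A.3 in the reverse direction, starting from $u_2$ with $w=4\eta W$, and invert the resulting deformation.

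The product $U$ satisfies $\|Uu_1-u_2\|\le6\eta$ and lies in
$$\mathcal D\big(T+23\Theta,\ (1+13\eta)W\big)\subset\mathcal D\big((1+\varepsilon)T,(1+\varepsilon)W\big).$$
Finally, (9), (10) and (11) give
$$\|Uf_1-f_2\|\le4\sqrt\eta+6\eta+\big(2\|\operatorname{MS}(f_1)-\operatorname{MS}(f_2)\|_1+24\sqrt\eta\big)^{1/2}.$$
The right side is at most $15\eta^{1/4}+2\|\operatorname{MS}(f_1)-\operatorname{MS}(f_2)\|_1^{1/2}$, and $15\eta^{1/4}=\varepsilon$. ∎

## Appendix B: Proof of Theorem 4.6

We choose a small $\delta=\delta(\kappa)$, then the constant $c\le\delta$ of the theorem, and finally $n$. Constants $C$ depend only on $\kappa$, and constants $C_\delta$ may also depend on $\delta$. Put $\lambda=\log(1/W)$. Enlarging $T$ only strengthens the conclusions, so we assume $TW^4\lambda^4=c$. For small $c$ this implies $W^{-1}\le T\le W^{-4}$.

Steps 1–4 construct a set $\mathcal N$ of at most $e^{\delta^2n/2}$ unitary operators such that
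$$|\langle Uf,\tilde f\rangle|\le C\delta+\max_{V\in\mathcal N}|\langle Vf,\tilde f\rangle|\qquad\big(U\in\mathcal D(T,W),\ f,\tilde f\in\mathbb S_n\big).\tag{13}$$

*Step 1: bounded and localized generators.* Let $U\in\mathcal D(T,W)$. Partition $[0,1]$ so that a factor of size $(T',W')$ receives an interval of positive length at least $(T'/T+W'/W)/3$. By (2), $U$ is the propagator of $\partial_su=i(G_{a_s}+b_s(D))u$, with
$$\|a_s\|_\infty\le3T,\qquad\|a_s'\|_\infty\le6W,\qquad\|b_s'\|_\infty\le3T.$$
A constant phase does not affect (13), so we assume $b_s(1)=0$.

Choose $\psi_0\in C_c^\infty((\frac12,2\kappa))$ with values in $[0,1]$ and $\psi_0=1$ on $[1,\kappa]$. Choose a real $\psi\in C_c^\infty(\mathbb R)$ with $\psi(\omega)=\sqrt\omega$ on $[\frac12,2\kappa]$. Put
$$\Gamma_a=\psi(D)\,a\,\psi(D).$$
By (1), fix $R=R(\delta)$ so that every $f\in\mathbb S_n$ has norm at most $\delta$ outside $[-Rn,Rn]$. Let $\chi$ be the dilate by $Rn$ of a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Then $\Pi=\chi\,\psi_0(D)$ satisfies $\|\Pi f-f\|\le\delta$ and $\|\Pi^*f-f\|\le\delta$ on $\mathbb S_n$.

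Put $\tilde a_s=\chi(\cdot/2)a_s$. Let $\tilde b_s$ agree with $b_s$ on $[\frac12,2\kappa]$ and be continued by constants on either side. By Lemma 2.1(b),
$$\psi_0(D)G_{a_s}=\psi_0(D)Da_s+O(W)=\Gamma_{a_s}\psi_0(D)+O(W).$$
The same lemma gives $[\chi,\psi(D)]=O(1/n)$ and $[\chi,\tilde b_s(D)]=O(T/n)$. Since $\chi a_s=\chi\tilde a_s$, it follows that
$$\big\|\Pi\,(G_{a_s}+b_s(D))-(\Gamma_{\tilde a_s}+\tilde b_s(D))\,\Pi\big\|\le C(W+T/n).$$
Let $V$ be the propagator generated by $\Gamma_{\tilde a_s}+\tilde b_s(D)$. For small $c$ and large $n$, Duhamel's formula gives $\|\Pi U-V\Pi\|\le\delta$. Hence
$$|\langle Uf,\tilde f\rangle-\langle Vf,\tilde f\rangle|\le3\delta\qquad(f,\tilde f\in\mathbb S_n).\tag{14}$$

We now drop the tildes on $a_s$ and $b_s$. For large $n$, each $a_s$ is supported in $[-4Rn,4Rn]$ and belongs to
$$\mathcal A=\{a\text{ real}:\|a\|_\infty\le3T,\ \|a'\|_\infty\le7W\}.$$
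Each $b_s$ belongs to the set $\mathcal B$ of real functions with $b(1)=0$, $\|b'\|_\infty\le3T$ and $b'=0$ outside $[\frac12,2\kappa]$. Both sets are convex and contain $0$. The set $\mathcal B$ is compact in the supremum norm and does not depend on $n$.

*Step 2: commutators.* We claim that
$$\big\|[\Gamma_a+b(D),\ \Gamma_{\tilde a}+\tilde b(D)]\big\|\le CTW\lambda\qquad(a,\tilde a\in\mathcal A,\ b,\tilde b\in\mathcal B).\tag{15}$$
First,
$$[\Gamma_a,\Gamma_{\tilde a}]=\psi(D)\big(a[\psi^2(D),\tilde a]-\tilde a[\psi^2(D),a]\big)\psi(D),$$
which has norm at most $CTW$.

Next, put $\beta_j=2^jW/T$. A Littlewood–Paley decomposition writes $a$ as a sum of pieces, indexed by $j\ge0$, with spectra in $[-\beta_j,\beta_j]$ and suprema at most $CW/\beta_j$. By Lemma 2.1(a) and the bound $\|b\|_\infty\le CT$, the commutator of the $j$-th piece with $b(D)$ has norm at most $CTW\min(1,1/\beta_j)$. The sum over $j$ is at most $CTW\lambda$. Since $[\Gamma_a,b(D)]=\psi(D)[a,b(D)]\psi(D)$, this proves (15).

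*Step 3: sampling.* Put
$$K=\big\lceil(TW\lambda)^{2/3}\delta^{-1/3}\big\rceil,\qquad\ell=\sqrt{\delta K}/W.$$
Divide $[0,1]$ into $K$ equal intervals. Consider one of them, reparametrized by $s\in[0,1]$. Its propagator $V_s$ is generated by $K^{-1}(\Gamma_{a_s}+b_s(D))$.

Let $a_s^j\in\mathcal A$ be the piecewise linear interpolant of $a_s$ on the grid $2^{-j}\ell\mathbb Z$. Set
$$Y_s=K^{-1}\big(\Gamma_{a_s^0}+b_s(D)\big),\qquad Z_s=\int_0^sY_r\,dr,\qquad X_{sj}=K^{-1}\Gamma_{a_s^j-a_s^{j-1}}\quad(j\ge1).$$
The generator equals $Y_s+\sum_jX_{sj}$. Differentiation shows that $e^{-iZ_s}V_s$ is generated by
$$E_s=E(Y_s,Z_s)+\sum_{j\ge1}e^{-iZ_s}X_{sj}e^{iZ_s},$$
where
$$E(Y,Z)=e^{-iZ}Ye^{iZ}-\int_0^1e^{-irZ}Ye^{irZ}\,dr.$$
We have $\|E(Y,Z)\|\le\|[Y,Z]\|$ and $\|a_s^j-a_s^{j-1}\|_\infty\le CW\ell2^{-j}$. By (15) and the choice of $K$ and $\ell$,
$$\|E(Y_s,Z_s)\|\le\frac{CTW\lambda}{K^2}\le C\sqrt{\delta/K},\qquad\|X_{sj}\|\le C2^{-j}\sqrt{\delta/K}.$$

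Choose $s\in[0,1]$ uniformly. Independently, choose $j\ge1$ with probability $q_j$ proportional to $2^{-3j/2}$. The self-adjoint operator
$$\tilde E=E(Y_s,Z_s)+q_j^{-1}e^{-iZ_s}X_{sj}e^{iZ_s}$$
satisfies $\mathbb E\tilde E=\int_0^1E_s\,ds$ and $\mathbb E\|\tilde E\|^2\le C\delta/K$. Both $e^{-iZ_1}V_1$ and $\mathbb Ee^{i\tilde E}$ therefore differ from $1+i\int_0^1E_s\,ds$ by at most $C\delta/K$. Thus
$$\big\|V_1-\mathbb E\,e^{iZ_1}e^{i\tilde E}\big\|\le C\delta/K.$$

Do this independently on all $K$ intervals, and let $\tilde V$ be the ordered product of the resulting unitary operators. Telescoping gives
$$\|V-\mathbb E\tilde V\|\le C\delta.\tag{16}$$
Since $\mathbb E2^j\le C$, with probability at least $1-\delta$ the chosen levels satisfy
$$2^{j_1}+\dots+2^{j_K}\le CK/\delta.\tag{17}$$

*Step 4: counting.* An operator $\tilde V$ satisfying (17) is determined by the levels and by the operators $Z_1,Z_s,Y_s,X_{sj}$ of each interval. These amount to the following data:

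- the levels $j_1,\dots,j_K$, for which the number of possibilities is independent of $n$;
- $3K$ functions in $\mathcal B$;
- the nodal values of $4K$ piecewise linear functions supported in $[-5Rn,5Rn]$.

For large $n$, there are at most $CRnK/(\delta\ell)$ nodal values, each bounded by $6T$.

For fixed levels, the formula for $\tilde V$ defines a unitary operator for all data within these bounds. It is Lipschitz from the supremum norm to the operator norm, with constant at most $CKT\max_kq_{j_k}^{-1}$. By (17), and because $T,K,1/\delta\le W^{-4}$, this constant is at most $W^{-C}$.

Round the nodal values to accuracy $\delta W^C$, and replace the functions in $\mathcal B$ by elements of a finite net of the same accuracy. This changes $\tilde V$ by at most $\delta$. The rounded operators belong to a set $\mathcal N$, independent of $U$, with
$$\log|\mathcal N|\le C_\delta\,n\lambda K/\ell+O(1).$$
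The term $O(1)$ is independent of $n$. Moreover,
$$\lambda K/\ell=\lambda W\sqrt{K/\delta}\le C_\delta\,(TW^4\lambda^4)^{1/3}=C_\delta\,c^{1/3}.$$
For small $c$ and large $n$ we obtain $\log|\mathcal N|\le\delta^2n/2$. Inequality (13) now follows from (14) and (16), since the failure of (17) contributes at most $\delta$.

*Step 5: a large fibre.* Gromov's waist theorem [7, 10] states the following. For every continuous $\Phi:S^N\to\mathbb R^k$ with $k\le N$, there is a fibre whose geodesic $r$-neighbourhood has, for every $r>0$, at least the volume of the $r$-neighbourhood of an equatorial $S^{N-k}$.

Apply it to $\mathbb S_n=S^{2n-1}$ with $k=n$. By the law of large numbers, the distance from a uniformly random point to an equatorial $S^{n-1}$ tends to $\pi/4<0.8$ in probability. For large $n$, every $\Phi$ therefore has a fibre whose $0.8$-neighbourhood has normalized measure greater than $1/2$. Choose $f_1$ in this fibre.

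For uniform $\tilde f\in\mathbb S_n$ and any unit vector $u\in L^2$, the probability that $|\langle u,\tilde f\rangle|>\delta$ is at most $(1-\delta^2)^{n-1}$. Hence $\max_{V\in\mathcal N}|\langle Vf_1,\tilde f\rangle|\le\delta$ outside a set of measure at most $e^{\delta^2n/2-\delta^2(n-1)}$, which tends to zero. We can thus choose such an $\tilde f$ within distance $0.8$ of a point $f_2$ of the fibre. By (13), every $U\in\mathcal D(T,W)$ satisfies
$$\|Uf_1-f_2\|\ge\|Uf_1-\tilde f\|-0.8\ge\sqrt{2-C\delta}-0.8\ge\tfrac12,$$
provided that $\delta$ was chosen small enough.

Finally, define on the unit sphere of $L^2$
$$F(f)=\inf\big\{\|f-Uf_1\|+T'/T+W'/W:\ T',W'\ge0,\ U\in\mathcal D(T',W')\big\}.$$
This function is $(T,W)$-stable, because deformations are unitary and their sizes add under composition and are preserved under inversion. Clearly $F(f_1)=0$. In the infimum for $F(f_2)$, either $T'/T+W'/W\ge1$ or $U\in\mathcal D(T,W)$. Hence $F(f_2)\ge\frac12$. ∎
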